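# Gneiting-type covariances whose temporal variogram changes with location and variable: explicit models and an exact compatibility criterion

Claude

*Autonomous unpublished manuscript*

## Abstract

In the nonstationary multivariate Gneiting model of Allard, Benoit and Obakrim (2025), the spatial parameters may change with location, time and variable. The temporal dependence, however, comes from a single pseudo-variogram, which ties all variables and sites together.

This paper weakens that hypothesis and determines how far it can be weakened. Firstly, we prove that the same formula remains valid for explicit temporal kernels that need not be conditionally negative definite. They allow nested temporal structures with freely varying ranges. Under two inequalities between the parameters, they also allow the temporal range, smoothness, memory and separability parameter to vary together. Secondly, we consider time-homogeneous models that are valid for all spatial parameters and whose cross-coefficients do not depend on the time lag. Two variograms with unimodal spectra, a class containing all of Gneiting's original ones, can belong to correlated components of such a model if and only if their sum is at most a constant times one plus their common spectral part. Thirdly, we characterize the continuous variograms on the line that are the diagonal entries of a pseudo-variogram.

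**Keywords:** Gneiting class; Gaussian mixture; pseudo-variogram; nonstationarity; Bernstein function

## 1 Introduction

The class of Gneiting (2002) is a standard source of nonseparable space-time covariances. It combines a mixture of Gaussian kernels in space with a variogram in time (Zastavnyi and Porcu, 2011). Gaussian mixtures also underlie the nonstationary spatial models of Stein (2005), Paciorek and Schervish (2006) and Kleiber and Nychka (2012). Multivariate Gneiting models have been obtained by replacing the variogram with a pseudo-variogram (Allard et al., 2022; Dörr and Schlather, 2023a,b). Emery and Porcu (2023) relaxed the conditions on the spatial generator and on the temporal margins.

Theorem 3 of Allard, Benoit and Obakrim (2025), hereafter ABO, joins the nonstationary and multivariate constructions. The most general validity result of this form known to us is that of Menegatto and Oliveira (2021, Theorem 3.1), which extends work of Schlather (2010). In both, the temporal kernel must be conditionally negative definite.

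This is a strong constraint. The square roots of the diagonal entries of a pseudo-variogram differ by a bounded function (Papritz et al., 1993; Oesting et al., 2017; Dörr and Schlather, 2023a). Unbounded temporal variograms must therefore be asymptotically equal, and two variables cannot have, say, the same power variogram with different separability parameters. ABO list the construction of unbounded pseudo-variograms with different diagonal entries as an open question.

We pursue three goals.

1. We extend the ABO theorem to explicit models whose temporal variogram varies with location, time and variable (Theorems 1 and 2). In Theorem 2 all four temporal parameters of Gneiting's parametric model vary, subject to two inequalities.
2. For variograms with unimodal spectra and lag-independent cross-coefficients, we give a necessary and sufficient condition for two variograms to occur in correlated components (Theorem 3). This is the main result.
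3. We find the corresponding exact condition for pseudo-variograms with continuous diagonal entries on the line (Proposition 2). This answers the question above in that setting and shows what Theorem 3 gains.

We treat validity only, and leave estimation and simulation aside. Section 2 recalls the necessary background. Section 3 presents the new models and Section 4 the exact conditions. Section 5 discusses limitations. The longer proofs are in the appendices.

## 2 Reminders on variograms and Gneiting-type models

### 2.1 Kernels and variograms

Let $\mathcal Y=\{1,\dots,p\}\times\mathbb R^d\times\mathbb R$. We write $y=(i,\boldsymbol s,t)$, $y'=(j,\boldsymbol s',t')$, $\boldsymbol h=\boldsymbol s-\boldsymbol s'$ and $u=t-t'$. For a parameter function $a$ on $\mathcal Y$, we abbreviate $a_y$ and $a_{y'}$ to $a$ and $a'$.

Kernels are real and symmetric. A $p$-variate space-time covariance is the same thing as a positive semidefinite (psd) kernel on $\mathcal Y$. Such kernels are stable under products, mixtures and pointwise limits. By Schoenberg's theorem, a kernel $\gamma$ is conditionally negative definite (cnd) if and only if $e^{-\lambda\gamma}$ is psd for all $\lambda>0$ (Berg et al., 1984).

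A pseudo-variogram is a matrix of functions $\gamma_{ij}(u)=\frac12\operatorname{Var}(W_i(t+u)-W_j(t))$. Equivalently, $\gamma_{ii}(0)=0$ and $\gamma_{ij}(t-t')$ is cnd as a kernel in $(i,t)$ (Dörr and Schlather, 2023a, Theorem 2.2).

A continuous variogram on $\mathbb R$ has a unique representation
$$\gamma(u)=\int_{\mathbb R}\frac{1-\cos\tau u}{\tau^2}\,F(d\tau),$$
where $F$ is a symmetric positive measure with $\int(1+\tau^2)^{-1}F(d\tau)<\infty$. The integrand equals $u^2/2$ at $\tau=0$. We call $\gamma$ **unimodal** if $\tau^{-2}F(d\tau)$ has a nonincreasing density on $(0,\infty)$.

The variograms of Gneiting (2002) are the functions $B(u^2)$, where
$$B(q)=\theta q+\int_0^\infty(1-e^{-rq})\,m(dr),\qquad\theta\ge0,$$
is a Bernstein function vanishing at $0$. They are all unimodal, because $1-e^{-ru^2}$ is the integral of $1-\cos\tau u$ against a centered Gaussian density.

### 2.2 The nonstationary multivariate model

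The *spatial parameters* are arbitrary positive definite $d\times d$ matrices $\boldsymbol\Sigma_y$ and arbitrary probability densities $f_y$ on $(0,\infty)$. Put
$$\phi_{yy'}(r)=\int_0^\infty e^{-\xi r^2}\sqrt{f_y(\xi)f_{y'}(\xi)}\,d\xi .$$
Given kernels $c$ and $\gamma\ge0$, define $\boldsymbol\Lambda=(\boldsymbol\Sigma_y+\boldsymbol\Sigma_{y'})/2+\gamma(y,y')\boldsymbol I_d$ and
$$C(y,y')=c(y,y')\,\frac{|\boldsymbol\Sigma_y|^{1/4}|\boldsymbol\Sigma_{y'}|^{1/4}}{|\boldsymbol\Lambda|^{1/2}}\;\phi_{yy'}\big(\|\boldsymbol\Lambda^{-1/2}\boldsymbol h\|\big).\tag{1}$$

The ABO theorem, read with the geometric mean of densities that its proof produces, says that (1) is a covariance when $c$ is a psd kernel of cross-coefficients and $\gamma(y,y')=\gamma_{ij}(u)$ is a pseudo-variogram. The theorem of Menegatto and Oliveira covers every psd $c$ and every $\gamma\ge0$ that is cnd on $\mathcal Y$.

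## 3 Extensions to locally varying temporal structures

### 3.1 Admissible pairs

The results just recalled constrain $c$ and $\gamma$ separately. A joint constraint is enough. We call $(c,\gamma)$ **admissible** if $\gamma\ge0$ and $c\,e^{-\lambda\gamma}$ is psd for every $\lambda\ge0$.

**Proposition 1.** *If $(c,\gamma)$ is admissible, then (1) is a covariance for all spatial parameters.*

*Proof.* We use the usual Gaussian integral, as do the works cited above:
$$|\boldsymbol\Lambda|^{-1/2}e^{-\xi\boldsymbol h^t\boldsymbol\Lambda^{-1}\boldsymbol h}=\pi^{-d/2}\int_{\mathbb R^d}e^{-\boldsymbol v^t\boldsymbol\Lambda\boldsymbol v}\cos(2\sqrt\xi\,\boldsymbol v^t\boldsymbol h)\,d\boldsymbol v.\tag{2}$$
It expresses $C$ as an integral over $(\xi,\boldsymbol v)$ of the product of three psd kernels: $c\,e^{-\|\boldsymbol v\|^2\gamma}$, the cosine, and a kernel of the form $g(y)g(y')$. □

A psd $c$ and a cnd $\gamma\ge0$ form an admissible pair. If $(c_1,\gamma_1)$ and $(c_2,\gamma_2)$ are admissible, so is $(c_1c_2,\gamma_1+\gamma_2)$. The point of what follows is that $c$ can compensate for a kernel $\gamma$ that is not cnd.

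### 3.2 Nested structures with varying ranges

For a positive function $a$ on $\mathcal Y$, let
$$c_a=\Big(\frac{2aa'}{a^2+a'^2}\Big)^{1/2},\qquad Q_a=\frac{2u^2}{a^2+a'^2}.$$
These are the factors of Paciorek and Schervish (2006), applied to time. Garg et al. (2012) proposed inserting them into nonseparable covariances, with a sketch of proof.

**Theorem 1.** *Let $\sigma$ be a psd kernel and $\gamma^0\ge0$ a cnd kernel on $\mathcal Y$. Let $B_1,\dots,B_N$ be Bernstein functions vanishing at $0$, and let $a_1,\dots,a_N$ be arbitrary positive functions on $\mathcal Y$. Then the pair*
$$c=\sigma\prod_{k=1}^Nc_{a_k},\qquad\gamma=\gamma^0+\sum_{k=1}^NB_k(Q_{a_k})$$
*is admissible, so that (1) is a covariance for all spatial parameters.*

The proof is in Appendix A. The case $N=0$ contains the ABO theorem.

**Example 1 (Advection and diffusion).** Take $\gamma^0=0$, $B_1(q)=q$ and $B_2(q)=\sqrt q$. The local variogram is $u^2/a_1^2+|u|/a_2$. Its quadratic and linear parts can vary independently with location, time and variable.

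### 3.3 Gneiting's parametric model with varying parameters

The usual parametric model is (1) with $\boldsymbol\Sigma=\boldsymbol I_d$ and
$$c=(1+|u/a|^\alpha)^{-\delta},\qquad\gamma=(1+|u/a|^\alpha)^b-1 .\tag{3}$$
Here $a>0$ is the temporal range, $\alpha\in(0,2]$ the temporal smoothness, $b\in(0,1]$ the separability parameter and $\delta\ge0$ the memory parameter. We now let all four be functions on $\mathcal Y$.

Fix a number $\beta$ with $\sup\alpha b\le\beta\le\inf\alpha$, and put $\tilde b=\alpha b/\beta$ and $\tilde\delta=\alpha\delta/\beta$. If $\beta=2$, set $\psi=1+Q_a$. If $\beta<2$, set
$$\rho_\alpha(x)=\frac1\pi\operatorname{Im}\big(1+x^{\alpha/2}e^{\mathrm i\pi\alpha/2}\big)^{\beta/\alpha},$$
with the argument taken in $[0,\pi]$, and
$$\psi=1+\int_0^\infty\Big[\tfrac12\big(\sqrt{\rho_\alpha}-\sqrt{\rho_{\alpha'}}\big)^2+\frac{Q_a}{x+Q_a}\sqrt{\rho_\alpha\rho_{\alpha'}}\Big]\frac{dx}x.\tag{4}$$
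Given constants $\delta_0$ and $\kappa$, put $\varepsilon=\tilde\delta-\delta_0$ and
$$c=c_a\,\frac{\Gamma\big(\frac{\varepsilon+\varepsilon'}2\big)}{\sqrt{\Gamma(\varepsilon)\Gamma(\varepsilon')}}\;\psi^{-(\tilde\delta+\tilde\delta')/2},\qquad\gamma=\psi^{\max(\tilde b,\tilde b')}-1+\kappa\Big|\log\frac{\tilde b}{\tilde b'}\Big|.\tag{5}$$
We write $\Psi=\Gamma'/\Gamma$.

**Theorem 2.** *The pair (5) is admissible in each of the following cases.*

*(i) The product $\alpha b$ is constant, $\beta=\alpha b$ and $\delta_0=\kappa=0$. Either $\delta>0$ everywhere, or $\delta\equiv0$ and the ratio of Gamma functions is omitted.*

*(ii) The parameters satisfy $\sup\alpha b\le\inf\alpha$ and $\sup\alpha b<\inf\alpha\delta$. The constants satisfy $\sup\tilde b<\delta_0<\inf\tilde\delta$ and*
$$2\kappa\ge\sup_{0<v\le\sup\tilde b}\ \frac{\Gamma(\delta_0)}{\Gamma(\delta_0-v)}\,e^{-v\Psi(\delta_0-v)-1}.\tag{6}$$

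*In both cases $c>0$, and (5) reduces to (3) whenever $y$ and $y'$ have the same parameters. The two kernels are continuous if the parameter functions are.*

The proof is in Appendix B. The supremum in (6) is finite because $\delta_0>\sup\tilde b$. Any psd kernel $\sigma$ of cross-coefficients may multiply $c$.

**Example 2 (Gneiting-Matérn model with varying separability).** Let $\alpha$ be constant and take $\beta=\alpha$. Then $\psi=1+Q_a^{\alpha/2}$, no integral remains in (5), and the hypothesis of (ii) is simply $\sup b<\inf\delta$. If $\inf\delta>2$, one may take $\delta_0=2$ and $\kappa=1/2$ for an arbitrary function $b$, since $\Psi\ge-0.58$ and $\Gamma\ge0.88$ on $[1,2]$.

With inverse Gamma densities $f_y$ of shape $\nu_y$ and scale $1/4$,
$$\phi_{yy'}(r)=\frac{2^{1-\bar\nu}\,r^{\bar\nu}K_{\bar\nu}(r)}{\sqrt{\Gamma(\nu)\Gamma(\nu')}},\qquad\bar\nu=\frac{\nu+\nu'}2 .$$
Thus (1) is a closed-form covariance in which $\boldsymbol\Sigma$, $\nu$, $a$, $b$ and $\delta$ all vary with location, time and variable.

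## 4 Which temporal variograms can be combined

### 4.1 A general result

Write $z=(i,\boldsymbol s)$. A pair $(c,\gamma)$ is **time-homogeneous with local variograms $\gamma_z$** if
$$c(y,y')=c_{zz'},\qquad c_{zz}>0,\qquad\gamma(y,y')=\gamma_{zz'}(u)\ge0,\qquad\gamma_{zz}=\gamma_z .$$
In particular $c$ does not depend on the time lag. No regularity or evenness is required of the cross terms $\gamma_{zz'}$.

Let $\gamma_1$ and $\gamma_2$ be continuous variograms with spectral measures $F_1$ and $F_2$. Their **common part** $\gamma_1\sqcap\gamma_2$ is the variogram with spectral measure $\min(F_1,F_2)$. Here and below, minima and square roots of measures are computed on their densities with respect to a dominating measure. We call $\gamma_1$ and $\gamma_2$ **compatible** if, for some constant $K$,
$$\gamma_1(u)+\gamma_2(u)\le K\big(1+(\gamma_1\sqcap\gamma_2)(u)\big)\qquad\text{for all }u\in\mathbb R.\tag{7}$$

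**Theorem 3.** *Let $(\gamma_z)$ be a family of unimodal variograms.*

*(a) Let $(c,\gamma)$ be time-homogeneous with these local variograms, and suppose that (1) is a covariance for all spatial parameters. Then $\gamma_z$ and $\gamma_{z'}$ are compatible whenever $c_{zz'}\ne0$.*

*(b) Suppose instead that (1) is a covariance for one choice of spatial parameters, and that $c_{ij}$, $\gamma_{ij}(u)$, $\boldsymbol\Sigma_i$ and $f_i$ do not depend on location or time. Then $\gamma_i$ and $\gamma_j$ are compatible whenever $c_{ij}\ne0$, the product $f_if_j$ is not almost everywhere zero, and $\int\xi^{-1-d/2}(f_i+f_j)\,d\xi<\infty$.*

*(c) Conversely, suppose that the family has $M<\infty$ distinct members. Then there is a time-homogeneous admissible pair with these local variograms such that $c_{zz'}>0$ for every compatible pair. One may take $c_{zz'}=1$ and $\gamma_{zz'}=\gamma_z$ when $\gamma_z=\gamma_{z'}$, and $c_{zz'}=0$ for incompatible pairs. For the remaining pairs, take*
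$$c_{zz'}=\frac1{16MKn^2},\qquad\gamma_{zz'}(u)=K+n\,(\gamma_z\sqcap\gamma_{z'})\Big(\frac u{2n}\Big),\tag{8}$$
*where $K$ is the least positive integer satisfying (7) for that pair and $n=K+1$.*

Parts (a) and (b) are proved in Appendix C, and part (c) in Appendix D. Three comments are in order.

Firstly, (a) and (c) together show that compatibility is necessary and sufficient for two unimodal variograms to occur in correlated components.

Secondly, the conditions on the densities in (b) hold for all Matérn mixtures. For stationary Gneiting-Matérn models of the form (1), no choice of spatial parameters can therefore overcome incompatibility.

Thirdly, the lag-independence of $c$ cannot be dropped. Theorem 2(ii) correlates variograms with different growth exponents, which are incompatible.

For the parametric family, the finiteness assumption of (c) is not needed.

**Corollary 1.** *Let $a$, $\alpha$ and $b$ be functions of $z$, and let $\gamma_z(u)=(1+|u/a|^\alpha)^b-1$. There is a time-homogeneous pair with these local variograms, with $c$ nowhere zero, and for which (1) is a covariance for all spatial parameters, if and only if $\alpha b$ is constant.*

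*Proof.* Sufficiency is Theorem 2(i) with $\delta\equiv0$. For necessity, $\gamma_z$ grows like $|u|^{\alpha b}$ and $\gamma_z\sqcap\gamma_{z'}\le\min(\gamma_z,\gamma_{z'})$. So (7) forces equal exponents, and Theorem 3(a) applies. □

### 4.2 Comparison with pseudo-variograms

**Proposition 2.** *Continuous variograms $\gamma_1,\dots,\gamma_p$ on $\mathbb R$ are the diagonal entries of a pseudo-variogram if and only if, for all $i$ and $j$,*
$$F_i(\{0\})=F_j(\{0\})\qquad\text{and}\qquad\int_{\tau\ne0}\tau^{-2}\big(\sqrt{dF_i}-\sqrt{dF_j}\big)^2<\infty.\tag{9}$$

The proof, which gives the cross terms explicitly, is in Appendix E. In the time-homogeneous setting, (9) is thus the exact pairwise restriction imposed by the ABO hypothesis, or by conditional negative definiteness.

The comparison needs one precaution. In a stationary model, multiplying $\boldsymbol\Sigma$ and $\gamma$ by the same constant can be undone by rescaling $f$. The ABO class therefore also reaches margins whose variograms satisfy (9) after multiplication by constants. Condition (7) is unaffected by such multiplications, and the next example shows that it is still strictly weaker.

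**Example 3 (Compatible, but outside the pseudo-variogram class).** Let $\gamma_1=u^2$ and $\gamma_2=u^2+|u|$. Their common part is $u^2$, and (7) holds with $K=3$. For every multiple of $\gamma_1$, the integral in (9) is a multiple of $\int\tau^{-2}d\tau=\infty$.

**Example 4 (Close, but incompatible).** Let $r_k=e^{-k^2}$. Let $\gamma_1$ and $\gamma_2$ be the sums of $1-e^{-r_ku^2}$ over even and odd $k\ge0$, respectively. Both are unbounded and belong to Gneiting's class. The terms decrease in $k$, so $0\le\gamma_1-\gamma_2\le1$.

Let $g_k$ be the $\mathcal N(0,2r_k)$ density. The measure $\tau^{-2}\min(F_1,F_2)$ has total mass at most
$$\sum_{k<l}\int\sqrt{g_kg_l}\le\sqrt2\sum_{k<l}e^{-(l^2-k^2)/4}<\infty .$$
The common part is therefore bounded, and (7) fails. Compatibility cannot be read from the sizes of the two variograms alone.

## 5 Discussion

The pseudo-variogram hypothesis is sufficient for the validity of (1), but it is not necessary. For unimodal variograms and lag-independent cross-coefficients, the true limit is the spectral overlap condition (7). A lag-dependent factor goes beyond that limit and lets the separability parameter vary.

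Several limitations remain. The construction (8) settles existence only: its cross-correlations are small, and it is discontinuous at the boundaries between regions with different variograms. Theorems 1 and 2 give continuous models, but for narrower families. In (5), the terms involving $\tilde b$ are not differentiable at $\tilde b=\tilde b'$, which can roughen the field where $\tilde b$ varies continuously. We do not know whether the inequalities in Theorem 2(ii) can be removed, nor what replaces (7) for variograms that are not unimodal.

## A Proof of Theorem 1

The pair $(c_a,Q_a)$ is admissible. Indeed, (2) in dimension one, with $\Lambda=(a^2+a'^2)/2$ and $\xi=\lambda$, gives
$$c_ae^{-\lambda Q_a}=\pi^{-1/2}\int_{\mathbb R}\sqrt a\,e^{-a^2v^2/2}\,\sqrt{a'}\,e^{-a'^2v^2/2}\cos(2\sqrt\lambda\,vu)\,dv .$$
The next lemma applies the familiar geometric mean of spectral densities (Emery and Arroyo, 2018) to the measures of Bernstein functions.

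**Lemma 1.** *Let $(c,Q)$ be admissible and $\theta\ge0$. Let $m$ be a $\sigma$-finite measure on a space $E$, and let $r>0$ and $w_y\ge0$ be measurable functions on $E$. Assume that $\int\min(1,r)\,w_y^2\,dm$ and $\int(w_y-w_{y'})^2dm$ are finite for all $y,y'$. Put*
$$B_{yy'}(q)=\theta q+\tfrac12\int(w_y-w_{y'})^2dm+\int(1-e^{-rq})\,w_yw_{y'}\,dm .$$
*Then $(c,B_{yy'}(Q))$ is admissible.*

*Proof.* By monotone convergence, we may restrict $m$ to $\{r>\eta\}$ with $\eta>0$. Then $e_y=\int w_y^2\,dm$ is finite, and
$$B_{yy'}(q)=\theta q+\tfrac12(e_y+e_{y'})-\int e^{-rq}w_yw_{y'}\,dm .$$
Expanding the exponential gives
$$c\,e^{-\lambda B_{yy'}(Q)}=e^{-\lambda(e_y+e_{y'})/2}\sum_{k\ge0}\frac{\lambda^k}{k!}\int_{E^k}c\,e^{-(\lambda\theta+r(x_1)+\dots+r(x_k))Q}\prod_{l=1}^kw_y(x_l)w_{y'}(x_l)\,m(dx_l).$$
Every integrand is a psd kernel. □

With $w_y\equiv1$, the lemma shows that each pair $(c_{a_k},B_k(Q_{a_k}))$ is admissible. Combining these pairs with $(\sigma,\gamma^0)$ proves Theorem 1. □

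## B Proof of Theorem 2

**Step 1: the pair $(c_a,\psi-1)$ is admissible.** This is known for $\beta=2$, so let $\beta<2$.

For $\alpha\in[\beta,2]$, the function $(1+q^{\alpha/2})^{\beta/\alpha}-1$ is a complete Bernstein function, being a composition of such functions. It vanishes at $0$, is $o(q)$ at infinity, and has continuous boundary values from above on the negative axis. Stieltjes inversion (Schilling et al., 2012, Chapters 6 and 7) gives
$$(1+q^{\alpha/2})^{\beta/\alpha}-1=\int_0^\infty\frac q{x+q}\,\rho_\alpha(x)\,\frac{dx}x.\tag{10}$$

Put $\zeta=x^{\alpha/2}e^{\mathrm i\pi\alpha/2}$. For small $x$, expand $(1+\zeta)^{\beta/\alpha}$. For large $x$, write it as $\zeta^{\beta/\alpha}(1+1/\zeta)^{\beta/\alpha}$. Uniformly in $\alpha\in[\beta,2]$, we obtain
$$\rho_\alpha(x)=O(x^{\beta/2})\quad(x\to0),\qquad\rho_\alpha(x)=\frac{\sin(\pi\beta/2)}\pi\,x^{\beta/2}+O(1)\quad(x\to\infty).$$
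Hence, as $x\to\infty$,
$$\big(\sqrt{\rho_\alpha}-\sqrt{\rho_{\alpha'}}\big)^2\le\frac{(\rho_\alpha-\rho_{\alpha'})^2}{\rho_\alpha+\rho_{\alpha'}}=O(x^{-\beta/2}).$$
So (4) converges, and by dominated convergence it is continuous in $(\alpha,\alpha',Q_a)$.

Apply Lemma 1 to $(c_a,Q_a)$ with $\theta=0$, $E=(0,\infty)^2$, $m(dx,dr)=e^{-xr}dx\,dr$ and $w_y(x,r)=\sqrt{\rho_{\alpha_y}(x)}$. We have
$$\int_0^\infty e^{-xr}dr=\frac1x,\qquad\int_0^\infty(1-e^{-rq})e^{-xr}dr=\frac q{x(x+q)} .$$
The hypotheses of the lemma thus follow from (10) and the estimates above, and $B_{yy'}(Q_a)=\psi-1$. By (10), $\psi=(1+Q_a^{\alpha/2})^{\beta/\alpha}$ when $\alpha=\alpha'$. This also proves the last paragraph of the theorem.

**Step 2: varying memory.** Suppose that $\varepsilon>0$ everywhere, and put $\bar\varepsilon=(\varepsilon+\varepsilon')/2$. Then
$$c_a\,\Gamma(\bar\varepsilon)\,\psi^{-\bar\varepsilon}e^{-\lambda(\psi-1)}=\int_0^\infty r^{\varepsilon/2}r^{\varepsilon'/2}\;c_ae^{-(r+\lambda)(\psi-1)}\,e^{-r}\frac{dr}r$$
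is psd. So $(c^*,\psi-1)$ is admissible, where $c^*=c_a\Gamma(\bar\varepsilon)\psi^{-\bar\varepsilon}/\sqrt{\Gamma(\varepsilon)\Gamma(\varepsilon')}$. Steps 1 and 2 prove case (i), in which $\tilde b\equiv1$.

**Step 3: varying separability.** By Bernstein's theorem and Step 2, $c^*D(\psi)$ is psd for every completely monotone function $D$ on $(0,\infty)$. Fix $\lambda\ge0$ and let $b^*=\sup\tilde b\le1$. For $0<v\le b^*$, the function
$$D_v(x)=x^{-\delta_0}\exp\big(-\lambda(x^v+2\kappa\log v)\big)$$
is completely monotone, and
$$-\partial_vD_v(x)=\lambda\,e^{-\lambda(x^v+2\kappa\log v)}\cdot x^{-\delta_0}\Big(\frac{2\kappa}v+x^v\log x\Big).$$

For $\mu>0$, differentiating $x^{-\mu}=\int_0^\infty e^{-rx}r^{\mu-1}dr/\Gamma(\mu)$ in $\mu$ shows that $x^{-\mu}\log x$ is the Laplace transform of $r^{\mu-1}(\Psi(\mu)-\log r)/\Gamma(\mu)$. Hence $x^{-\delta_0}(2\kappa/v+x^v\log x)$ is the Laplace transform of
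$$r^{\delta_0-1}\left[\frac{2\kappa}{v\,\Gamma(\delta_0)}-\frac{r^{-v}\big(\log r-\Psi(\delta_0-v)\big)}{\Gamma(\delta_0-v)}\right].$$
The maximum over $r>0$ of the second numerator is $e^{-v\Psi(\delta_0-v)-1}/v$. By (6), the bracket is nonnegative. Thus $-\partial_vD_v$ is completely monotone, and
$$c^*D_{\max(\tilde b,\tilde b')}(\psi)=c^*D_{b^*}(\psi)+\int_0^{b^*}\mathbf 1_{\{\tilde b\le v\}}\mathbf 1_{\{\tilde b'\le v\}}\;c^*\,(-\partial_vD_v)(\psi)\,dv$$
is psd. Multiplying it by the psd kernel $e^{\lambda}(\tilde b\,\tilde b')^{\lambda\kappa}$ gives exactly $c\,e^{-\lambda\gamma}$ for the pair (5). □

## C Proof of Theorem 3, parts (a) and (b)

We use two inequalities. Since $1-\cos kx\le k^2(1-\cos x)$, every continuous variogram satisfies
$$\gamma(ku)\le k^2\gamma(u),\qquad k\in\mathbb Z.\tag{11}$$
Every unimodal variogram satisfies
$$\gamma(u)\le14\,\gamma(v)\qquad\text{for }|u|\le|v|\tag{12}$$
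(compare Bogdan et al., 2014). Indeed, an even density that decreases on $(0,\infty)$ is a mixture of indicators of intervals $[-r,r]$. Each indicator contributes $2r(1-\sin(ru)/(ru))$ to $\gamma(u)$. Moreover, $1-\sin x/x$ lies between $\min(1,x^2)/7$ and $2\min(1,x^2)$. The term in $u^2$ is monotone.

**Lemma 2.** *Let $\gamma_{11}=\gamma_1$ and $\gamma_{22}=\gamma_2$ be unimodal variograms, and let $\gamma_{12}(u)=\gamma_{21}(-u)\ge0$. Let $L_{11}$, $L_{22}$ and $L_{12}=L_{21}$ be Laplace transforms of nonzero finite positive measures on $(0,\infty)$ with finite first moments. Let $e_{kl}=e_{lk}\ge0$, $c_{kk}>0$ and $c_{12}=c_{21}\neq0$. Suppose that*
$$c_{kl}\,L_{kl}\big(\lambda(e_{kl}+\gamma_{kl}(u))\big),\qquad k,l\in\{1,2\},$$
*is a bivariate stationary covariance for each $\lambda\in(0,1]$. Then $\gamma_1$ and $\gamma_2$ are compatible.*

*Proof.* Let $(Z_1,Z_2)$ be a process with this covariance, which depends on $\lambda$. Let $\gamma_*$ be the variogram with spectral measure $\sqrt{F_1F_2}$.

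*Step 1: the cross term is bounded by $\gamma_*$.* As in Zastavnyi and Porcu (2011), we expand at $\lambda=0$. Fix $u$ and put $A_{kl}=c_{kl}|L_{kl}'(0)|\neq0$. As $\lambda\to0$, the covariance at lag $v$ of the process $\lambda^{-1/2}(Z_k(t+u)-Z_k(t))_{k=1,2}$ tends to
$$R_{kl}(v)=A_{kl}\big[\gamma_{kl}(v+u)+\gamma_{kl}(v-u)-2\gamma_{kl}(v)\big].$$
So $R$ is a bivariate stationary covariance. Its diagonal entries are continuous, hence so are the others. The spectral measure of $R_{kk}$ is $2A_{kk}(1-\cos\tau u)\tau^{-2}F_k(d\tau)$.

By the theorem of Cramér (1940), the spectral measures of $R$ form a Hermitian psd matrix. The total variation of the cross-spectral measure is therefore bounded by the geometric mean of the two diagonal measures. This gives $|R_{12}(0)|\le2\sqrt{A_{11}A_{22}}\,\gamma_*(u)$, whence
$$\gamma_{12}(u)+\gamma_{12}(-u)-2\gamma_{12}(0)\le2A\,\gamma_*(u),\qquad A=\frac{\sqrt{A_{11}A_{22}}}{|A_{12}|}.\tag{13}$$
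This step does not use unimodality.

*Step 2: the diagonal terms are bounded by the cross term.* For an integer $n\ge1$ and $u\in\mathbb R$, put
$$G=\max_{|k|\le n}\gamma_{12}(ku),\qquad\lambda=\frac1{1+G},\qquad\bar Z=\frac1n\sum_{k=1}^nZ_1(ku).$$
Then $|\operatorname{Cov}(\bar Z,Z_2(0))|\ge|c_{12}|L_{12}(e_{12}+1)$ and $\operatorname{Var}Z_2(0)\le c_{22}L_{22}(0)$. By the Cauchy–Schwarz inequality, $\operatorname{Var}\bar Z\ge\eta$ for a constant $\eta>0$ independent of $n$ and $u$. On the other hand, (12) gives
$$\operatorname{Var}\bar Z\le\frac{c_{11}L_{11}(0)}n+c_{11}L_{11}\big(\lambda\gamma_1(u)/14\big).$$
Fix $n$ so large that the first term is at most $\eta/2$. Since $L_{11}$ vanishes at infinity, $\lambda\gamma_1(u)$ is bounded uniformly in $u$. The same argument applies to $\gamma_2$, after increasing $n$ if necessary. Hence $S=\gamma_1+\gamma_2$ satisfies $S(u)\le C_1(1+G)$, with $C_1$ independent of $u$.

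*Step 3: conclusion.* By (13), (11) and $\gamma_{12}\ge0$, we have $G\le2\gamma_{12}(0)+2An^2\gamma_*(u)$. Also $F_1F_2\le\min(F_1,F_2)\,(F_1+F_2)$, so the Cauchy–Schwarz inequality gives $\gamma_*^2\le(\gamma_1\sqcap\gamma_2)\,S$. Therefore, for some constant $C_2$,
$$S\le C_2\Big(1+\sqrt{(\gamma_1\sqcap\gamma_2)\,S}\Big)\le C_2+\tfrac12S+\tfrac12C_2^2\,(\gamma_1\sqcap\gamma_2).$$
This is (7). □

**Proof of (a).** Take $\boldsymbol\Sigma_y=\lambda^{-1}\boldsymbol I_d$, and let every $f_y$ be the uniform density on $(0,\eta)$. As $\eta\to0$, (1) tends to $c\,(1+\lambda\gamma)^{-d/2}$, which is therefore psd. Restrict it to $z$ and $z'$, and apply Lemma 2 with $L_{kl}(x)=(1+x)^{-d/2}$ and $e_{kl}=0$. □

**Proof of (b).** For $k,l\in\{i,j\}$, the moment assumption makes $C_{kl}(\boldsymbol h,u)$ integrable in $\boldsymbol h$. Its Fourier transform at $\boldsymbol\omega$ is
$$c_{kl}\,|\boldsymbol\Sigma_k|^{1/4}|\boldsymbol\Sigma_l|^{1/4}\int_0^\infty\Big(\frac\pi\xi\Big)^{d/2}e^{-\boldsymbol\omega^t\boldsymbol\Lambda\boldsymbol\omega/(4\xi)}\sqrt{f_kf_l}\;d\xi.\tag{14}$$
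Any finite linear combination of the fields $Z_k(\cdot,t)$ has a continuous integrable stationary covariance on $\mathbb R^d$, whose Fourier transform is nonnegative. Hence (14) is a bivariate covariance in time for each $\boldsymbol\omega$.

Take $\boldsymbol\omega=(\sqrt\lambda,0,\dots,0)^t$. Then $\boldsymbol\omega^t\boldsymbol\Lambda\boldsymbol\omega=\lambda(e_{kl}+\gamma_{kl}(u))$, where $e_{kl}$ is the first diagonal entry of $(\boldsymbol\Sigma_k+\boldsymbol\Sigma_l)/2$. So (14) has the form required in Lemma 2, with Laplace variable $1/(4\xi)$. The assumptions on $f_i$ and $f_j$ ensure that the three measures are nonzero and finite, with finite first moments. □

## D Proof of Theorem 3, part (c)

If $\gamma$ is a continuous variogram, $e^{-\lambda\gamma}$ is the characteristic function of a symmetric law. If $\gamma$ is unimodal, this law is unimodal (Medgyessy, 1967; Sato, 1999, Section 54). The proof below combines this fact with two classical devices: the concentration function comparison of Esseen (1968), and isolating the largest term of a sum.

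**Lemma 3.** *Let $\gamma_0$ be a unimodal variogram. Let $\chi$ be a continuous variogram with $\chi\le K(1+\gamma_0)$, where $K\ge1$ is an integer, and put $n=K+1$. For every $\lambda\ge0$, the function*
$$u\mapsto e^{-\lambda(\gamma_0(u)+\chi(u))}-\frac1{16Kn^2}\,e^{-\lambda(K+n\gamma_0(u/(2n)))}$$
*is positive semidefinite.*

*Proof.* The case $\lambda=0$ is trivial, so let $\lambda>0$. Adding $\eta u^2$ to $\gamma_0$ preserves the hypotheses, and we can let $\eta\to0$ afterwards. We may thus assume that the law with characteristic function $e^{-\lambda\gamma_0}$ has a continuous even density $p_0$, which decreases to $0$ on $[0,\infty)$.

Let $X_0,\dots,X_K$ be independent with density $p_0$, and put $W=X_1+\dots+X_K$. Let $V$ have characteristic function $e^{-\lambda\chi}$. The density with characteristic function $e^{-\lambda(\gamma_0+\chi)}$ is $p_1(x)=\mathbb E\,p_0(x-V)$.

*Step 1: a lower bound for $p_1$.* The function $T(x)=\max(1-|x|,0)$ has a nonnegative Fourier transform, and $e^{-\lambda\chi}\ge e^{-\lambda K}e^{-\lambda K\gamma_0}$. Hence, for $r>0$,
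$$\mathbb P(|V|\le r)\ge\mathbb E\,T(V/r)\ge e^{-\lambda K}\,\mathbb E\,T(W/r)\ge\tfrac12e^{-\lambda K}\,\mathbb P(|W|\le r/2).$$
The law of $W$ is symmetric and unimodal, so $r\mapsto\mathbb P(|W|\le r)$ is concave. It follows that
$$\mathbb P(|V|\le r)\ge\frac{e^{-\lambda K}}{8K}\,\mathbb P\Big(\frac{|W|}{2K}\le r\Big).$$
The function $v\mapsto p_0(|x|+v)$ on $[0,\infty)$ is a mixture of indicators of intervals $[0,r]$. Therefore
$$p_1(x)\ge\mathbb E\,p_0(|x|+|V|)\ge\frac{e^{-\lambda K}}{8K}\;\mathbb E\,p_0\Big(|x|+\frac{|W|}{2K}\Big).\tag{15}$$

*Step 2: an upper bound for the density $q$ of $X_0+W$.* One of the $n$ summands has the largest modulus. By exchangeability, for almost every $x$,
$$q(x)\le n\,\mathbb E\Big[p_0(x-W)\,\mathbf 1\big\{|x-W|\ge\max_{1\le k\le K}|X_k|\big\}\Big].$$
On this event, $|W|\le K|x-W|$ and hence $|x|\le n|x-W|$. Averaging these two inequalities gives $|x-W|\ge|x|/(2n)+|W|/(2K)$. By (15),
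$$q(x)\le n\,\mathbb E\,p_0\Big(\frac{|x|}{2n}+\frac{|W|}{2K}\Big)\le8Kn\,e^{\lambda K}\,p_1\Big(\frac x{2n}\Big).$$

The density $2n\,q(2nx)$ of $(X_0+W)/(2n)$ is thus at most $16Kn^2e^{\lambda K}p_1(x)$. Its characteristic function is $e^{-\lambda n\gamma_0(u/(2n))}$. The function in the lemma is therefore the Fourier transform of a nonnegative integrable function. □

**Proof of (c).** Label the distinct variograms $\gamma_1,\dots,\gamma_M$. It suffices to treat kernels on $\{1,\dots,M\}\times\mathbb R$, since relabelling indices preserves positive semidefiniteness.

Let $k\ne l$ be a compatible pair. The variogram $\gamma_0=\gamma_k\sqcap\gamma_l$ is unimodal, because the minimum of two nonincreasing densities is nonincreasing. The difference $\chi=\gamma_k-\gamma_0$ is a variogram, and $\chi\le K(1+\gamma_0)$ by (7). By Lemma 3 and (8), the function $e^{-\lambda\gamma_k}-Mc_{kl}e^{-\lambda\gamma_{kl}}$ is psd. This also holds for incompatible pairs, where $c_{kl}=0$ and we set $\gamma_{kl}=0$.

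Summing over $l\ne k$, adding $e^{-\lambda\gamma_k}$ and dividing by $M$ shows that
$$\Delta_k=e^{-\lambda\gamma_k}-\sum_{l\ne k}c_{kl}e^{-\lambda\gamma_{kl}}$$
is psd. Each $e^{-\lambda\gamma_{kl}}$ is psd as well, since $\gamma_{kl}$ is a constant plus a variogram. With $\boldsymbol e_1,\dots,\boldsymbol e_M$ the canonical basis,
$$\big[c_{kl}e^{-\lambda\gamma_{kl}}\big]_{k,l}=\operatorname{diag}(\Delta_1,\dots,\Delta_M)+\sum_{k<l}c_{kl}e^{-\lambda\gamma_{kl}}(\boldsymbol e_k+\boldsymbol e_l)(\boldsymbol e_k+\boldsymbol e_l)^t .$$
This is a sum of psd matrix-valued functions. □

## E Proof of Proposition 2

*Necessity.* Let $(W_1,W_2)$ have pseudo-variogram $[\gamma_{kl}]$. By Schoenberg's theorem, Step 1 of Lemma 2 applies with $c_{kl}=1$, $e_{kl}=0$ and $L_{kl}(x)=e^{-x}$. So (13) holds with $A=1$.

The process $D=W_1-W_2$ has constant variance $2\gamma_{12}(0)$. Hence
$$\gamma_1(u)+\gamma_2(u)-\big[\gamma_{12}(u)+\gamma_{12}(-u)-2\gamma_{12}(0)\big]=\tfrac12\operatorname{Var}\big(D(u)-D(0)\big)\le4\gamma_{12}(0).$$
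By (13), the variogram $\gamma_1+\gamma_2-2\gamma_*$ is bounded. Its spectral measure is $H=(\sqrt{F_1}-\sqrt{F_2})^2$, and its mean over $u\in[0,U]$ is
$$H(\{0\})\frac{U^2}6+\int_{\tau\ne0}\Big(1-\frac{\sin\tau U}{\tau U}\Big)\frac{H(d\tau)}{\tau^2}.$$
Letting $U\to\infty$ and using Fatou's lemma gives (9).

*Sufficiency.* Put $F=\sum_iF_i$ and $g_i=\sqrt{dF_i/dF}$. Define
$$\gamma_{ij}(u)=F_1(\{0\})\frac{u^2}2+\int_{\tau\ne0}\Big[\tfrac12(g_i-g_j)^2+(1-\cos\tau u)\,g_ig_j\Big]\frac{F(d\tau)}{\tau^2}.$$
This is finite by (9), and $\gamma_{ii}=\gamma_i$. For each $\tau$, the bracket equals $\frac12(g_i^2+g_j^2)-g_ig_j\cos\tau(t-t')$, which is cnd in $(i,t)$. The kernel $u^2$ is also cnd. Hence $[\gamma_{ij}]$ is cnd with $\gamma_{ii}(0)=0$, and it is a pseudo-variogram. □

## References

Allard, D., Benoit, L. and Obakrim, S. (2025). Modeling and simulating spatio-temporal, multivariate and nonstationary Gaussian random fields: a Gaussian mixtures perspective. Preprint hal-05034982, version 1.

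Allard, D., Clarotto, L. and Emery, X. (2022). Fully nonseparable Gneiting covariance functions for multivariate space–time data. *Spatial Statistics*, 52:100706.

Berg, C., Christensen, J. P. R. and Ressel, P. (1984). *Harmonic Analysis on Semigroups*. Springer.

Bogdan, K., Grzywny, T. and Ryznar, M. (2014). Density and tails of unimodal convolution semigroups. *Journal of Functional Analysis*, 266:3543–3571.

Cramér, H. (1940). On the theory of stationary random processes. *Annals of Mathematics*, 41:215–230.

Dörr, C. and Schlather, M. (2023a). Characterization theorems for pseudo cross-variograms. *Journal of Applied Probability*, 60:1219–1231. Numbering as in arXiv:2112.02595.

Dörr, C. and Schlather, M. (2023b). Covariance models for multivariate random fields resulting from pseudo cross-variograms. *Journal of Multivariate Analysis*, 197:105199.

Emery, X. and Arroyo, D. (2018). On a continuous spectral algorithm for simulating non-stationary Gaussian random fields. *Stochastic Environmental Research and Risk Assessment*, 32:905–919.

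Emery, X. and Porcu, E. (2023). Extending the Gneiting class for modeling spatially isotropic and temporally symmetric vector random fields. *Journal of Mathematical Analysis and Applications*, 525:127194.

Esseen, C.-G. (1968). On the concentration function of a sum of independent random variables. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, 9:290–308.

Garg, S., Singh, A. and Ramos, F. (2012). Learning non-stationary space-time models for environmental monitoring. *Proceedings of the AAAI Conference on Artificial Intelligence*. arXiv:1804.10535.

Gneiting, T. (2002). Nonseparable, stationary covariance functions for space–time data. *Journal of the American Statistical Association*, 97:590–600.

Kleiber, W. and Nychka, D. (2012). Nonstationary modeling for multivariate spatial processes. *Journal of Multivariate Analysis*, 112:76–91.

Medgyessy, P. (1967). On a new class of unimodal infinitely divisible distribution functions and related topics. *Studia Scientiarum Mathematicarum Hungarica*, 2:441–446.

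Menegatto, V. A. and Oliveira, C. P. (2021). Matrix valued positive definite kernels related to the generalized Aitken's integral for Gaussians. arXiv:2106.14064.

Oesting, M., Schlather, M. and Friederichs, P. (2017). Statistical post-processing of forecasts for extremes using bivariate Brown–Resnick processes with an application to wind gusts. *Extremes*, 20:309–332.

Paciorek, C. J. and Schervish, M. J. (2006). Spatial modelling using a new class of nonstationary covariance functions. *Environmetrics*, 17:483–506.

Papritz, A., Künsch, H. R. and Webster, R. (1993). On the pseudo cross-variogram. *Mathematical Geology*, 25:1015–1026.

Sato, K. (1999). *Lévy Processes and Infinitely Divisible Distributions*. Cambridge University Press.

Schilling, R. L., Song, R. and Vondraček, Z. (2012). *Bernstein Functions*, 2nd edition. De Gruyter.

Schlather, M. (2010). Some covariance models based on normal scale mixtures. *Bernoulli*, 16:780–797.

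Stein, M. L. (2005). Nonstationary spatial covariance functions. Technical report, University of Chicago.

Zastavnyi, V. P. and Porcu, E. (2011). Characterization theorems for the Gneiting class of space-time covariances. *Bernoulli*, 17:456–465.
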